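# Counting and Listing Logically Equivalent *k*-term DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many nonredundant $k$-term DNF formulas can represent one Boolean function. If the function has $n\ge k$ variables and its shortest formula has $s$ terms, the maximum is $n^{k-s}\,2^{k^2/2\pm O(k\lg k)}$. In particular, the maximum number of minimum formulas of a function that needs $k$ terms is $2^{k^2/2+\Theta(k\lg k)}$, however many variables are allowed. A deterministic algorithm lists all the formulas within the same bound, times a polynomial. This determines the cost of learning a $k$-term DNF formula up to isomorphism. It also halves the exponent of exhaustive search for DNF minimization.

## 1 Introduction

A learner that has exactly identified a Boolean function need not know which formula the teacher had in mind. Membership and equivalence queries cannot distinguish $x_1+x_2$ from $x_1+\overline{x}_1x_2$. How much is left undetermined depends on how many formulas share one function.

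Several algorithms are known for learning $k$-term DNF formulas. Angluin [Ang87] finds an equivalent $k$-term formula by trying all *discriminants*, which are tables holding one literal for each ordered pair of terms. Blum and Singh [BS90] and Blum and Rudich [BR92] give faster algorithms whose hypotheses are general DNF formulas. Bshouty, Goldman, Hancock and Matar [BGHM96] learn with $k$-term hypotheses in polynomial time when $k=O(\sqrt{\lg n})$. Goldman and Mathias [GM92] adapt discriminants to the incomplete membership oracle of Angluin and Slonim [AS91]. They also observe that their algorithm can recover the target formula itself, given an oracle that recognizes it. We ask how many formulas such a learner has to choose from.

Two upper bounds follow from earlier work. Goldman and Mathias prove that distinct equivalent formulas never share a discriminant, so a function has at most $k(2n)^{k(k-1)}$ nonredundant $k$-term formulas. Also, a function with a $k$-term formula has at most $2^k-1$ prime implicants [CM78, MS86, SST08], so at most $2^{k^2}$ of its $k$-term formulas consist of prime implicants. Searching the $k$-element subsets of such a pool of terms is the usual way to obtain a $k$-term formula, and is attributed to Blum in [GM92]. The classical literature on minimization estimates the number of nonredundant prime formulas in terms of $n$ [SC89]. We know of no earlier sharp bound in terms of $k$.

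Our main result is that, for $n\ge k$, the maximum number of nonredundant $k$-term formulas for a function whose shortest formula has $s$ terms is
$$n^{k-s}\;2^{k^2/2\,\pm\, O(k\lg k)}.$$
A discriminant spends two literals on each pair of terms. Up to the error term, the true cost is one bit for each pair of terms and one variable for each term beyond the minimum. The proof gives an algorithm that lists all the formulas. In particular, it finds a minimum formula in time $2^{k^2/2+O(k\lg k)}$ times a polynomial, which is about the square root of the cost of searching all sets of $k$ prime implicants.

The closest counting result that we know is due to Balister, Bollobás, Morris, Sahasrabudhe and Tiba [BBMST24]. They count minimal covers of the integers by arithmetic progressions, by way of minimal covers of an entire product space. We count minimal covers of an arbitrary subset of the Boolean cube. Our general lower bound adapts their *frames*, while the upper bound uses a different argument. That argument borrows from Angluin the device of turning off each unwanted term with one literal. The idea that some term of an unknown formula can be drawn from a short list appears in the work of Alman, Nadimpalli, Patel and Servedio [ANPS25].

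We also obtain two results about learning. For constant $k$, the target can be recovered up to isomorphism in time $n^{O(k)}$ with $O(n^{k-1})$ calls to the recognizing oracle, and this number of calls is optimal. The algorithm uses no membership queries. This corrects the remark in [GM92] that such queries are needed to produce a $k$-term formula when equivalence queries may be general DNF formulas. We then show that the separation intended there does hold if the equivalence queries must be $k$-term formulas.

## 2 Definitions

A *term* is a set of literals containing no complementary pair, read as a conjunction. The empty term is true. We write $\mathrm{var}(t)$ for the set of variables of $t$. Two terms are *compatible* if their union is a term. Let
$$d(u,t)=|\mathrm{var}(u)\setminus \mathrm{var}(t)|.$$
This quantity is not symmetric, but it satisfies $d(u,v)\le d(u,t)+d(t,v)$. If $u$ and $t$ are compatible, then $d(u,t)=|u\setminus t|$.

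A *formula* is a set of terms, read as a disjunction. Thus formulas that are isomorphic in the sense of [GM92] are equal here. A *$k$-term formula* has at most $k$ terms. A formula is *nonredundant* if each term is satisfied by some instance that satisfies no other term. Without this condition one could pad a formula with arbitrary implicants.

The *size* of a function $f:\{0,1\}^n\to\{0,1\}$ is the least number of terms in a formula for $f$. A formula attaining it is *minimum*. An *implicant* is a term that implies $f$, and a *prime* is an implicant no proper subset of which is an implicant. Every function has a minimum formula consisting of primes.

Throughout, $k\ge2$ and $1\le s\le k$. Let $N(n,k,s)$ be the largest number of nonredundant $k$-term formulas for a single function of size $s$ on $n$ variables. Logarithms written $\lg$ have base 2. Implied constants are absolute unless $k$ is said to be constant.

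An *equivalence query* either confirms that a formula is equivalent to the target or returns an instance on which they differ. A *membership query* returns the value of the target on an instance. An *incomplete* membership oracle permanently withholds each value independently with probability $p<1$. An *isomorphism query* reports only whether a formula equals the target formula.

## 3 Building Many Equivalent Formulas

We start with the lower bounds. A term that is true on two different unit vectors has no unnegated variable, so it is true on the zero vector. This gives the following.

**Observation 1** *A function that is false on the zero vector and true on $s$ unit vectors has size at least $s$.*

For a loopless directed graph $H$ on $\{1,\dots,k\}$, let
$$g_H=\bigvee_{j}\Big(x_j\wedge\bigwedge_{j\to l}\overline{x}_l\Big).$$
Then $g_H(x)=1$ exactly when the subgraph induced by $\{j:x_j=1\}$ has a sink. Hence every acyclic $H$ gives a minimum formula for $x_1+\cdots+x_k$. Let $a_k$ be the number of acyclic directed graphs on $k$ labeled vertices.

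**Theorem 1** *For $n\ge k$,*
$$N(n,k,k)\ge a_k\ge k!\,2^{\binom{k-1}{2}}\qquad\text{and}\qquad N(n,k,s)\ge (n/k)^{k-s}\,2^{\binom{k-1}{2}}.$$

**Proof:** Different graphs give different formulas $g_H$. Exactly $k!\,2^{\binom{k-1}{2}}$ acyclic graphs contain a Hamiltonian path, since that path is unique and all other forward arcs are optional. This proves the first statement.

For the second, let $f=x_1+\cdots+x_s$, which has size $s$. Choose a set $Y$ of $k-s$ other variables. Let $z_1,\dots,z_{k-1}$ list $x_1,\dots,x_{s-1}$ and then $Y$, in order of index. For each $j<k$, form a term $t_j$ from $z_j$, an arbitrary subset of $\{\overline z_1,\dots,\overline z_{j-1}\}$, and also $x_s$ if $j\ge s$. Let $t_k$ consist of $x_s$ and the negations of all variables in $Y$.

Every $t_j$ implies $f$. Conversely, suppose that $f(x)=1$. If no $z_j$ is true, then $t_k$ is true. Otherwise let $z_j$ be the first true one. If $j\ge s$, then $x_1,\dots,x_{s-1}$ are false, so $x_s$ is true. In either case $t_j$ is true.

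Setting just the unnegated variables of a term to 1 satisfies that term alone, so the formula is nonredundant. Different choices give different formulas. Their number is $\binom{n-s}{k-s}2^{\binom{k-1}{2}}$, and $\binom{n-s}{k-s}\ge(n/k)^{k-s}$. ■

Most terms in these formulas are not prime. The exponent remains quadratic if we insist on primes. We use the seven-vertex tournament with which Gaspers and Mnich [GaM13] construct tournaments having many minimal feedback vertex sets.

**Theorem 2** *If $k$ is a multiple of 7, some function of size $k$ has at least $21^{k(k-7)/14}$ minimum formulas consisting of primes.*

**Proof:** Let $H$ be the tournament on $\mathbb Z_7$ with $j\to l$ when $l-j\in\{1,2,4\}$. Every arc lies in a directed triangle, and the three out-neighbors of each vertex form a directed triangle. Consequently $H$ has 21 acyclic triples, and every four vertices contain a directed triangle.

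Divide $k$ variables into consecutive blocks of seven. Let $f(x)$ be the value of $g_H$ on the first nonzero block of $x$, and let $f(0)=0$. For each block $b$ and vertex $j$, start with the $j$th term of $g_H$ on block $b$. For each earlier block, choose an acyclic triple and add the negations of the other four variables of that block.

If this term is true, the support of the first nonzero block has a sink, so the term is an implicant. If $f(x)=1$, the term belonging to a sink of the first nonzero block is true. Thus the $k$ terms form a formula for $f$, and it is minimum by Observation 1.

It remains to check that the terms are prime. Deleting the unnegated variable admits the zero vector. Deleting a negated variable $l$ of block $b$ admits a directed triangle through $j\to l$, with all other blocks zero. Deleting a literal of an earlier block admits a directed triangle in that block as the first nonzero block. In each case a negative instance is admitted. Finally, there are $7\binom{k/7}{2}=k(k-7)/14$ independent choices of a triple. ■

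## 4 Listing *k*-term DNF Formulas

We now describe an algorithm that lists every nonredundant $k$-term formula for a function $f$ of size $s$. For the moment we assume that the primes of $f$ are given. For the analysis we fix a minimum formula $F$ for $f$ consisting of primes. The algorithm does not use $F$.

Suppose that $i$ terms of a formula have been found. We turn them off with a set $\rho$ of at most $i$ literals and take a shortest implicant $R\supseteq\rho$. The missing terms must cover $R$. A term compatible with $R$ is described by three sets:

1. the literals of $\rho$ that it keeps,
2. the literals of $R\setminus\rho$ that it omits, and
3. the literals outside $R$ that it adds.

The first set costs $i$ bits, and these costs sum to at most $\binom k2$. Our task is to describe the other two sets at an amortized cost of $O(\lg k)$ bits per term.

### 4.1 Candidate Literals

The case $s=1$ of our first lemma includes Tarsi's lemma [AL86], and we use the same matching argument.

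**Lemma 1** *A nonredundant formula with $m$ terms for a function of size $s$ contains at most $m-s$ variables on which the function does not depend.*

**Proof:** We claim that these variables can be matched to distinct terms containing them. If not, Hall's theorem gives an inclusion-minimal set $Y$ of them that occurs in fewer than $|Y|$ terms. Each variable occurs somewhere, so $|Y|\ge2$. Remove one variable from $Y$. By minimality the rest can be matched, and their partners must be all the terms that meet $Y$. Set each matched variable so as to falsify its partner. This deletes those terms, leaves the other terms unchanged, and preserves the function. That contradicts nonredundancy, so the claim holds.

Now set all the variables in question so as to falsify their partners. What remains is a formula for the same function, and so has at least $s$ terms. ■

When a term $v$ implies a formula $G$, let $G_v$ denote an inclusion-minimal subset of $G$ that $v$ implies.

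**Lemma 2** *Let $v$ imply a $k$-term formula $G$. Every $t\in G_v$ is compatible with $v$ and has $d(t,v)<k$. The terms $t\setminus v$, for $t\in G_v$, are distinct and form a tautology.*

**Proof:** By minimality, each $t\in G_v$ is the only term of $G_v$ true on some instance satisfying $v$. So the terms are compatible with $v$, and their restrictions to $v$ are distinct and form a nonredundant tautology. By Lemma 1 this tautology contains fewer than $k$ variables. ■

We first limit the variables that a term can add. Let $U(R)$ be the set of variables outside $\mathrm{var}(R)$ that occur in some prime $\pi$ with $d(\pi,R)\le4k^3$.

**Lemma 3** *For every term $R$, we have $|U(R)|\le5k^4$.*

**Proof:** Let $\pi$ be such a prime. Every variable of $\pi$ occurs in $F_\pi$, since otherwise its literal could be deleted from $\pi$. By Lemma 2, each $u\in F_\pi$ has $d(u,R)\le k+4k^3\le5k^3$. Thus $U(R)$ is covered by at most $k$ terms of $F$, each contributing at most $5k^3$ variables. ■

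As Theorem 1 shows, a formula may also use variables that occur in no prime. Call a set $Y$ of variables *valid* for $G$ if, for every $t\in G$, each variable of $t$ either lies in $Y$ or occurs in a prime $\pi$ with $d(\pi,t)\le3k^3$. A superset of a valid set is valid. The algorithm guesses a valid set in place of a discriminant, and we prove in Section 5.2 that $k-s$ variables suffice.

Next we limit the literals that a term can omit. An *anchor* for a term $\rho$ is an implicant $R\supseteq\rho$ with as few literals as possible. Given $\rho$ and an anchor $R$, let $Q=R\setminus\rho$ and
$$\Omega_w=\{\,Q\setminus t:\ t\text{ is an implicant compatible with }R\text{ and }d(t,R)\le w\,\}.$$

**Lemma 4** *Each member of $\Omega_w$ has at most $w$ literals, and $|\Omega_w|\le k^2\,4^w$.*

**Proof:** If an implicant $u$ is compatible with $\rho$, then $u\cup\rho$ is an implicant containing $\rho$. Hence $|u\cup\rho|\ge|R|$, which says that
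$$|Q\setminus u|\le|u\setminus R|.\tag{1}$$
Let $O=Q\setminus t$, with $t$ as in the definition of $\Omega_w$. Applying (1) to $t$ gives $|O|\le w$.

Let $\overline O$ consist of the complements of the literals in $O$, and let $C=t\cup\rho\cup\overline O$. Then $C$ is a term, it is an implicant, and $|C\setminus R|\le2w$. Some $u\in F$ is true on at least a $1/k$ fraction of the instances satisfying $C$. This $u$ is compatible with $C$, and $|u\setminus C|\le\lg k$.

Compatibility with $\overline O$ gives $O\subseteq Q\setminus u$. Compatibility with $\rho$ lets us apply (1), which gives $|Q\setminus u|\le\lg k+2w$. So $O$ is a subset of one of at most $k$ fixed sets, each of which has at most $k4^w$ subsets. ■

### 4.2 Batches

The added literals will come from a set $V$ of at most $6k^4$ variables. Naming them separately could cost $\Theta(\lg^2k)$ bits per term, even for the shortest available term. We therefore add several terms at once. A large group is affordable because its members all use the same $\rho$, which saves one bit for each pair of them. A small group is affordable if its members share their variables.

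Let $\lambda=\lceil\lg(12k^4+1)\rceil+2$, and let $W$ be the least positive integer with
$$4\lambda(W+3)(2/3)^W<1.$$
Then $\lambda=O(\lg k)$ and $W=O(\lg\lambda)$. A *batch* is a pair $(B,w)$, where $w$ is a positive integer and $B$ is a set of $m\ge1$ terms over $V$ with at most $w$ literals each. We require one of the following:

1. $m=2\lambda w+1$; or
2. $w=W$, $m\le2\lambda W$, and $B$ contains fewer than $2m$ variables.

**Lemma 5** *Every tautology over $V$ has a subset $B$ such that $(B,w)$ is a batch for some $w$.*

**Proof:** Suppose not. There is no batch of the first kind, so for each $w\ge1$ at most $2\lambda w$ terms have at most $w$ literals. Call a term *short* if it has at most $W$ literals. There is no batch of the second kind, so any $m$ short terms contain at least $2m$ variables. By Hall's theorem we can choose two variables from each short term so that all the chosen pairs are disjoint.

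Assign each pair uniformly among the three settings that falsify at least one of its two literals in its own term. Assign the remaining variables uniformly, and make all these choices independently. Every short term is then false.

A given literal is true with probability at most $2/3$. Two literals on the two variables of one pair are both true with probability at most $1/3<(2/3)^2$. So a term with $w$ literals is true with probability at most $(2/3)^w$. The probability that some term is true is therefore at most
$$\sum_{w>W}2\lambda w\,(2/3)^w=4\lambda(W+3)(2/3)^W<1,$$
which is impossible for a tautology. ■

**Lemma 6** *The sum of $4^{wm}$ over all batches $(B,w)$ with $|B|=m$ is at most $2^{\binom m2}k^{O(m)}$.*

**Proof:** For the first kind, $m$ determines $w$. Describe each term by $w$ entries, each a literal or a blank. The contribution to the sum is at most
$$\big(4(2|V|+1)\big)^{wm}\le2^{\lambda wm}=2^{\binom m2}.$$

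For the second kind, first list the variables, using $2m-1$ entries that may be blank. There are at most $2^{2\lambda m}$ lists. Then describe each term by $W$ entries, each a literal of a listed variable or a blank, with at most $4m$ possibilities per entry. The contribution is at most
$$2^{2\lambda m}(16m)^{Wm}\le\big(4^\lambda(32\lambda W)^W\big)^m.$$
This is $k^{O(m)}$, since $W\lg(32\lambda W)=O(\lg^2\lambda)=O(\lambda)$. ■

The algorithm generates batches by running through these descriptions. The bound counts descriptions, so repetitions do no harm.

### 4.3 The Algorithm

The procedure EXTEND, shown in Figure 1, receives a set $h$ of implicants and tries to complete it to a formula for $f$. The algorithm LIST-KTERM-DNF runs EXTEND once to determine $s$, and then once for each possible valid set.

```
EXTEND(h, Y):
  If h is equivalent to f
      If h is nonredundant Then output h
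      Return
  Find an instance x with f(x) = 1 and h(x) = 0
  Form ρ by taking, for each term of h, the complement of
      one of its literals that is false in x
  R ← an anchor for ρ
  Q ← R \ ρ
  V ← (U(R) ∪ Y) \ var(R)
  For each batch ({A_1,...,A_m}, w) over V with m ≤ k − |h|
      For all S_1,...,S_m ⊆ ρ and all O_1,...,O_m ∈ Ω_w
          t_j ← S_j ∪ (Q \ O_j) ∪ A_j   for 1 ≤ j ≤ m
          If every t_j is an implicant
              Then EXTEND(h ∪ {t_1,...,t_m}, Y)

LIST-KTERM-DNF(f, k):
  s ← the least number of terms in an output of EXTEND(∅, ∅)
  For each set Y of min(n, k − s) variables
      EXTEND(∅, Y)
  Return the distinct formulas that were output
```

Figure 1: The listing algorithm.

An anchor always exists, since the term consisting of all $n$ literals true in $x$ is an implicant containing $\rho$. The new terms $t_j$ are distinct because the $A_j$ are distinct. They are compatible with $\rho$, while no term of $h$ is. Thus each recursive call adds exactly $m$ terms.

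## 5 Analysis

Every output of EXTEND is a nonredundant $k$-term formula for $f$. We first show that EXTEND finds each such formula when it is given a valid set. We then show that small valid sets exist. Finally, we bound the size of the search and turn to learning.

### 5.1 Correctness of EXTEND when given a valid set

**Lemma 7** *If $G$ is a nonredundant $k$-term formula for $f$ and $Y$ is a valid set for $G$ with $|Y|\le k$, then* EXTEND$(\emptyset,Y)$ *outputs $G$.*

**Proof:** It suffices to show that a call with $h\subsetneq G$ makes a recursive call with a larger subset of $G$. Since $G$ is nonredundant, $h$ is not equivalent to $f$. So the call constructs $\rho$, $R$ and $V$, and Lemma 3 gives $|V|\le6k^4$.

The anchor $R$ implies $G$. Let $t\in G_R$, so that $d(t,R)<k$ by Lemma 2. Each variable of $t$ lies in $Y$ or occurs in a prime $\pi$ with $d(\pi,R)\le3k^3+k\le4k^3$. Hence the terms $t\setminus R$, for $t\in G_R$, form a tautology over $V$.

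By Lemma 5 there are $t_1,\dots,t_m\in G_R$ and an integer $w$ such that the terms $A_j=t_j\setminus R$ form a batch with $w$. The $t_j$ are compatible with $\rho$, so they lie in $G\setminus h$ and $m\le k-|h|$. Let $S_j=t_j\cap\rho$ and $O_j=Q\setminus t_j$. Then $O_j\in\Omega_w$, and these choices produce exactly the implicants $t_1,\dots,t_m$. ■

### 5.2 Correctness of LIST-KTERM-DNF

Lemma 1 does not directly bound a valid set, because a variable can be needed in one term and serve only to split terms elsewhere. An example is $x_1$ in $x_1x_2\cdots x_r+zx_1+z\overline x_1$, for large $r$. We show that occurrences of the second sort can be renamed to fresh variables without changing the function.

**Lemma 8** *Every nonredundant $k$-term formula $G$ for $f$ has a valid set of at most $|G|-s$ variables.*

**Proof:** There are at most $2k^2$ numbers $d(u,v)$ with $u\in F$ and $v\in F\cup G$. So one of the intervals $(jk,(j+1)k]$, for $1\le j\le2k^2+1$, contains none of them. Write this interval as $(L,L+k]$, and note that $k\le L\le3k^3$. For $v\in F\cup G$ define
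$$\Gamma(v)=\{u\in F:d(u,v)\le L\},\qquad Z(v)=\bigcup_{u\in\Gamma(v)}\mathrm{var}(u).$$
The triangle inequality and the choice of $L$ show that, for $v,v'\in F\cup G$,
$$d(v',v)\le k\quad\text{implies}\quad\Gamma(v')\subseteq\Gamma(v).\tag{2}$$

Call a literal of $t\in G$ *foreign* if its variable is outside $Z(t)$. Let $t^0$ be $t$ with its foreign literals deleted. Let $Y$ be the set of variables that have a foreign occurrence in some term. The terms of $F$ are prime and $L\le3k^3$, so $Y$ is valid.

By Lemma 2 we have $F_t\subseteq\Gamma(t)$. So the formula $F_t$ mentions no variable that is foreign in $t$, and therefore
$$t^0\text{ implies }F_t.\tag{3}$$

Introduce a new variable $y^*$ for each $y\in Y$. Obtain $t^*$ from $t$ by replacing each foreign occurrence of $y$ by $y^*$, keeping its sign. Let $G^*=\{t^*:t\in G\}$. We claim that
$$G^*(x,\beta)=f(x)$$
for every instance $x$ and every assignment $\beta$ to the new variables.

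If $G^*(x,\beta)=1$, then $x$ satisfies some $t^0$, and so $f(x)=1$ by (3).

Conversely, suppose that $f(x)=1$. Among the terms of $F$ satisfied by $x$, choose $u$ with $|\Gamma(u)|$ least. Obtain $x'$ from $x$ by setting $y$ to $\beta(y^*)$ for every $y\in Y\setminus Z(u)$. Since $u\in\Gamma(u)$, the instance $x'$ still satisfies $u$. Hence it satisfies some $t\in G_u$.

By Lemma 2 and (2), $\Gamma(t)\subseteq\Gamma(u)$. Thus $x$ and $x'$ agree on $Z(t)$, and so $x$ satisfies $t^0$. By (3), $x$ satisfies some $u'\in F_t$. Applying Lemma 2 and (2) again gives
$$\Gamma(u')\subseteq\Gamma(t)\subseteq\Gamma(u).$$
By the choice of $u$, these three sets are equal, so $Z(t)=Z(u)$. Every variable $y$ that is foreign in $t$ therefore lies in $Y\setminus Z(u)$, and its value in $x'$ is $\beta(y^*)$. Since $x'$ satisfies $t$, it follows that $(x,\beta)$ satisfies $t^*$. This proves the claim.

Identifying each $y^*$ with $y$ turns $G^*$ back into $G$, so $G^*$ is nonredundant and has $|G|$ terms. It represents a function of size $s$ and contains $|Y|$ new variables on which that function does not depend. Lemma 1 gives $|Y|\le|G|-s$. ■

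**Theorem 3** LIST-KTERM-DNF *returns exactly the nonredundant $k$-term formulas for $f$. Every minimum formula is output by its first call,* EXTEND$(\emptyset,\emptyset)$.

**Proof:** By Lemma 8, the empty set is valid for every minimum formula. So by Lemma 7 the first call outputs all of them, and $s$ is computed correctly. Every nonredundant $k$-term formula has a valid set of at most $k-s$ variables. The loop tries a superset of this set, and Lemma 7 applies again. ■

### 5.3 Number of Formulas and Time Complexity

A *trial* is one execution of the inner loop of EXTEND, whether or not it leads to a recursive call.

**Lemma 9** *For $|Y|\le k$, a run of* EXTEND$(\emptyset,Y)$ *makes at most $2^{\binom k2}k^{O(k)}$ trials.*

**Proof:** Consider a call with $|h|=i$, so that $|\rho|\le i$. By Lemma 4, a batch $(B,w)$ with $m$ terms causes at most $(2^ik^24^w)^m$ trials. By Lemma 6 there is an absolute constant $c$ such that the call makes at most
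$$2^{im+\binom m2}k^{cm}=2^{\binom{i+m}2-\binom i2}k^{cm}$$
trials with $m$ terms.

Classify all trials of the run by the sequence of batch sizes leading to them, including their own. For a sequence with sum $j\le k$, the bounds telescope to $2^{\binom j2}k^{cj}$. There are fewer than $2^k$ such sequences. ■

We can now prove the main result.

**Theorem 4** *There is an absolute constant $C$ such that, for all $n$,*
$$N(n,k,s)\le n^{k-s}\,2^{k^2/2}\,k^{Ck},$$
*and, for all $n\ge k$,*
$$N(n,k,s)\ge n^{k-s}\,2^{k^2/2}\,k^{-Ck}.$$
*Moreover, for $n\ge k$ and as $k\to\infty$,*
$$\lg N(n,k,k)=\tfrac12k^2+\Theta(k\lg k).$$

**Proof:** The algorithm tries at most $n^{k-s}$ sets $Y$, and each output follows its own trial. So the upper bound follows from Theorem 3 and Lemma 9. The lower bounds follow from Theorem 1. ■

A CNF formula is minimally unsatisfiable exactly when its negation is a nonredundant tautology. Thus the case $f=1$ has the following consequence.

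**Corollary 1** *Up to renaming variables, there are $2^{k^2/2\pm O(k\lg k)}$ minimally unsatisfiable CNF formulas with $k$ clauses.*

**Proof:** By Lemma 1, such a formula has fewer than $k$ variables. So Theorem 4 with $n=k$ and $s=1$ gives the upper bound. For the lower bound, take the second construction of Theorem 1 with $n=k$ and $s=1$, and set $x_1=1$. This gives $2^{\binom{k-1}2}$ nonredundant tautologies with exactly $k$ terms. At most $(k-1)!$ of them are renamings of any one. ■

To compute the primes we use three known facts.

- A function with a $k$-term formula has fewer than $2^k$ primes [CM78, MS86].
- If two terms conflict in exactly one variable, their *consensus* is their union with that variable removed. If the consensus of any two terms of a formula, whenever defined, contains a term of the formula, then the formula includes all its primes [Qui55].
- In time $2^{O(k)}\mathrm{poly}(n)$ one can construct a *universal set* of instances, in which every assignment to any $k$ or fewer variables occurs [NSS95].

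**Theorem 5** *Suppose we are given $k$ and a formula with $M$ terms for a function $f$ of size $s\le k$. All nonredundant $k$-term formulas for $f$ can be listed deterministically in time*
$$n^{k-s}\,2^{k^2/2}\,k^{O(k)}\,\mathrm{poly}(n,M).$$
*All minimum formulas can be listed in time $2^{k^2/2}k^{O(k)}\mathrm{poly}(n,M)$.*

**Proof:** If a term $t$ is not an implicant, some negative instance satisfies it. At most $k$ coordinates of that instance suffice to falsify every term of $F$. So we can test whether $t$ is an implicant by evaluating $f$ on a universal set, after overwriting each member to satisfy $t$.

Using this test, shorten each input term to a prime. Whenever the consensus of two listed primes contains no listed prime, shorten it to a prime and add it to the list. This finds all primes in time $2^{O(k)}\mathrm{poly}(n,M)$.

Given the primes, each operation of EXTEND takes time $2^{O(k)}\mathrm{poly}(n)$:

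- A term is an implicant if and only if it contains a prime.
- An anchor is a shortest term $\rho\cup\pi$ with $\pi$ a prime compatible with $\rho$.
- The set $U(R)$ is read off from its definition.
- The family $\Omega_w$ consists of the subsets of $Q\setminus\pi$, for primes $\pi$ compatible with $R$ and having $d(\pi,R)\le w$. Indeed, every implicant contains a prime, and a subset $O\subseteq Q\setminus\pi$ arises from the implicant $\pi\cup(Q\setminus O)$. Here $|Q\setminus\pi|\le w=O(k)$.
- Finding $x$, testing equivalence and testing nonredundancy all reduce to falsifying at most $k$ terms within a given prime or a given term of $h$. To do this, set any variable that occurs with only one sign so as to falsify its terms, and otherwise branch on a variable. Each branch loses a term, so there are at most $2^k$ leaves.

The bounds now follow from Theorem 3 and Lemma 9. Duplicate outputs are removed by sorting. ■

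### 5.4 Consequences for Learning

**Theorem 6** *Let the target be a nonredundant $k$-term formula for a function of size $s$.*

1. *For constant $k$, an equivalent minimum formula can be found in time $n^{O(k)}$ using only equivalence queries from the class of DNF formulas. With a further $O(n^{k-s})$ isomorphism queries, the target itself can be found in time $n^{O(k)}$.*
2. *For arbitrary $k$, if complete membership queries are also available, the target can be found in expected time $n^{k-s}2^{k^2/2}k^{O(k)}\mathrm{poly}(n)$.*
3. *A learner that finds every such target with probability at least $1/2$ needs $N(n,k,s)/2-1$ isomorphism queries in the worst case, however many membership and equivalence queries it makes.*

**Proof:** For constant $k$, the algorithm of Blum and Singh [BS90] finds a DNF formula equivalent to the target in time $n^{O(k)}$ using only equivalence queries from the class of DNF formulas. With membership queries as well, the algorithm of Blum and Rudich [BR92] does so for any $k$ in expected time $2^{O(k)}\mathrm{poly}(n)$. Apply Theorem 5 to that formula, and submit the listed formulas to the isomorphism oracle. This proves the first two parts.

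For the third, fix a function with $N=N(n,k,s)$ formulas and choose the target uniformly among them. Let the answers to membership and equivalence queries depend only on the function. Suppose the learner makes at most $q$ isomorphism queries, and fix its random choices. In the run where all these queries are answered "no", it names at most $q+1$ formulas, counting its output. It fails on every other target. Its probability of success is therefore at most $(q+1)/N$. ■

Part 1 is consistent with the hardness result of Pitt and Valiant [PV88]. That result rules out polynomial-time learning from equivalence queries alone, unless $P=NP$, when *every* hypothesis is a $k$-term formula. We close by showing that an incomplete membership oracle overcomes this obstacle, even if it rarely answers.

**Theorem 7** *For constant $k$, a $k$-term formula can be exactly identified with probability at least $1-\delta$ using incomplete membership queries and equivalence queries that are $k$-term formulas. The time is polynomial in $n$, $1/(1-p)$ and $\lg(1/\delta)$.*

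**Proof:** Let $D$ be the least positive integer with $(1-p)2^D\ge\ln(3^n/\delta)$. There are $3^n$ subcubes. So, with probability at least $1-\delta$, every subcube of dimension $D$ contains an instance on which the oracle answers. Assume that this holds.

Let $t_1,\dots,t_m$ be a nonredundant formula for the target, with $m\le k$. An instance satisfying only $t_i$ yields a term $\sigma_i$ of fewer than $k$ literals that is compatible with $t_i$ and with no other $t_j$. As with a discriminant, the target equals $t_i$ on all instances satisfying $\sigma_i$. Guess $m$, every $\sigma_i$, and every $t_i\cap\sigma_i$, from among $n^{O(k^2)}$ possibilities. It remains to find the terms $r_i=t_i\setminus\sigma_i$.

We maintain terms $c_i\supseteq r_i$ over the variables outside $\mathrm{var}(\sigma_i)$, all initially undefined. The hypothesis consists of the terms $(t_i\cap\sigma_i)\cup c_i$ for which $c_i$ is defined. It implies the target, so a counterexample $x$ is positive. Guess an index $i$ with $t_i(x)=1$. If $c_i$ is undefined, let it contain all literals true in $x$ on the variables outside $\mathrm{var}(\sigma_i)$. Otherwise delete from $c_i$ the literals false in $x$, of which there is at least one.

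As soon as $c_i$ has lost at least $D$ literals, choose a subcube of dimension $D$ satisfying $\sigma_i\cup c_i$. For each literal $l\in c_i$ in turn, flip the variable of $l$ throughout this subcube. The target is constant on the flipped subcube, with value 0 if $l\in r_i$ and value 1 otherwise. Querying its $2^D$ instances reveals this value. We can therefore set $c_i=r_i$, after which no counterexample satisfies $t_i$.

With correct guesses, each index is chosen at most $D+1$ times. We try all initial guesses and all sequences of at most $k(D+1)$ indices, abandoning a run when a step cannot be carried out. We stop when an equivalence query succeeds. The number of runs is $n^{O(k^2)}(2^D)^{O(k\lg k)}$, which is polynomial for constant $k$. ■

## 6 Concluding Remarks

We have determined, up to a factor of $k^{O(k)}$, how many nonredundant $k$-term DNF formulas one function can have. The same quantity governs the time needed to list them and the number of queries needed to tell them apart.

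The exact maximum remains open. For minimum formulas, the proof charges one bit per pair of terms, just as an acyclic graph does once its vertices have been ordered. We conjecture that $x_1+\cdots+x_k$ is exactly extremal, so that $N(n,k,k)=a_k$ for $n\ge k$. The first values would be $3$, $25$ and $543$ for $k=2,3,4$.

For minimum formulas consisting of primes, Theorems 2 and 4 place the constant multiplying $k^2$ in the exponent between $(\lg21)/14>0.313$ and $1/2$. We do not know its value. Finally, Theorem 5 is nearly optimal for listing all minimum formulas, but our lower bounds leave open whether a single one can be found faster.

## References

[AL86] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43:196–204, 1986.

[ANPS25] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. DNF learning via locally mixing random walks. In *Proceedings of the 57th ACM Symposium on Theory of Computing*, 2025.

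[Ang87] D. Angluin. Learning k-term DNF formulas using queries and counterexamples. Technical Report YALEU/DCS/RR-559, Yale University, 1987.

[AS91] D. Angluin and D. Slonim. Learning monotone DNF with an incomplete membership oracle. In *Proceedings of the 4th Workshop on Computational Learning Theory*, pages 139–146, 1991.

[BBMST24] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, and M. Tiba. The structure and number of Erdős covering systems. *Journal of the European Mathematical Society*, 26, 2024. arXiv:1904.04806.

[BR92] A. Blum and S. Rudich. Fast learning of k-term DNF formulas with queries. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pages 382–389, 1992.

[BS90] A. Blum and M. Singh. Learning functions of k terms. In *Proceedings of the 3rd Workshop on Computational Learning Theory*, pages 144–153, 1990.

[BGHM96] N. Bshouty, S. Goldman, T. Hancock, and S. Matar. Asking questions to minimize errors. *Journal of Computer and System Sciences*, 52:268–286, 1996.

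[CM78] A. Chandra and G. Markowsky. On the number of prime implicants. *Discrete Mathematics*, 24:7–11, 1978.

[GaM13] S. Gaspers and M. Mnich. Feedback vertex sets in tournaments. *Journal of Graph Theory*, 72:72–89, 2013.

[GM92] S. Goldman and H. D. Mathias. Learning k-term DNF formulas with an incomplete membership oracle. Technical Report WUCS-92-26, Washington University, 1992.

[MS86] C. McMullen and J. Shearer. Prime implicants, minimum covers, and the complexity of logic simplification. *IEEE Transactions on Computers*, C-35:761–762, 1986.

[NSS95] M. Naor, L. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proceedings of the 36th Symposium on Foundations of Computer Science*, pages 182–191, 1995.

[PV88] L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984, 1988.

[Qui55] W. V. Quine. A way to simplify truth functions. *American Mathematical Monthly*, 62:627–631, 1955.

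[SC89] A. Sapozhenko and I. Chukhrov. Boolean function minimization in the class of disjunctive normal forms. *Journal of Soviet Mathematics*, 46:2021–2052, 1989.

[SST08] R. Sloan, B. Szörényi, and G. Turán. On k-term DNF with the largest number of prime implicants. *SIAM Journal on Discrete Mathematics*, 21:987–998, 2008.
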